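# Likelihood inference for nonlinear gene and environment interactions in binary traits with a genome-wide polygenic effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of gene and environment (G×E) interactions must allow for many small genetic effects across the genome. For a binary trait, the resulting mixed model has a likelihood that does not factor over subjects, and its random effects cannot be estimated consistently. We develop an asymptotic theory for this exact likelihood, for a class of links that includes the logit and the probit. We assume normal marker effects, independently sampled subjects, sub-Gaussian genotype vectors, and an effective number of markers of the same order as the sample size $n$. The markers may be discrete and in unknown linkage disequilibrium. We show that the log-likelihood is locally quadratic with nonrandom, nonsingular information, in up to $n^{1/4-\delta}$ parameters. We then let both the candidate gene effects and the polygenic scale be smooth functions of an environmental index. Under the usual conditions for spline estimation, the maximum likelihood estimators are asymptotically normal, and efficient in the spline model. Likelihood ratio tests for interaction have chi-square limits and the largest possible average local power. The ordinary logistic and liability threshold mixed models are special cases.

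## 1. Introduction

The effect of a genetic variant on disease risk can depend on several exposures at once, and the dependence need not be linear. To describe it, Ma and Xu (2015) introduced the generalized partially linear single-index coefficient model (GPLSiCM). For a binary response it reads

$$P(Y=1\mid V)=\mu\{a(V)\},\qquad a(V)=\sum_{\ell=1}^p m_\ell(X^\top\beta)Z_\ell+T^\top\alpha. \tag{1}$$

Here $V=(X,Z,T)$, where $X\in\mathbb R^d$ holds the exposures, $Z_1=1$, $Z_2,\dots,Z_p$ are candidate genetic factors, and $T$ holds further covariates. The inverse link $\mu$ is known and the functions $m_\ell$ are not. Ma and Xu derived estimators and tests for independent responses. They closed by proposing to add a polygenic effect whose covariance is computed from all markers, and left its theory open. We supply that theory for binary traits.

Let $W_i\in\mathbb R^M$ be the standardized genome-wide genotype of subject $i$, scaled to unit length, so that $K_{ij}=W_i^\top W_j$ is the genomic relationship matrix. Let $b\sim N(0,\mathrm{Id}_M)$ be the marker effects. Given $b$ and the covariates, the responses are independent with

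$$P(Y_i=1\mid V_i,W_i,b)=\mu\{a(V_i)+s(V_i)W_i^\top b\},\qquad s(V)=m_0(X^\top\beta). \tag{2}$$

For identifiability we take $|\beta|=1$, $\beta_1>0$ and $m_0>0$. Model (2) contains two kinds of interaction. A nonconstant $m_\ell$ with $\ell\ge2$ means that the environment modifies a candidate gene. A nonconstant $m_0$ means that it amplifies or damps the whole genetic background. When all the functions are constant, (2) is the logistic mixed model used in association studies (Chen et al., 2016; Zhou et al., 2018) or, with the probit link, the liability threshold model used to estimate heritability (Golan et al., 2014).

The polygenic term matters for the validity of an interaction test. Take the logit link and $m_0\equiv\sigma>0$. The marginal log odds are $F(a)=\operatorname{logit}E\mu(a+\sigma G)$, with $G$ standard normal. The function $F$ is analytic, and $F(a)-a\to\pm\sigma^2/2$ as $a\to\mp\infty$. Hence for $c\ne0$ the difference $F(a+c)-F(a)$ is constant on no interval, since otherwise $F(a)-a$ would be periodic. A gene with a constant nonzero effect in (2) therefore appears in (1) to interact with an exposure that affects risk.

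The regime of interest has an effective number of markers, $1/E(K_{12}^2)$, of order $n$. The responses then form a single dependent cluster, and the posterior variance of each polygenic value $W_i^\top b$ stays away from zero. Applied work relies on penalized quasi-likelihood (Breslow and Clayton, 1993), but the Laplace approximation behind it is not justified in this dimension (Shun and McCullagh, 1995).

Existing theory covers neighboring problems. For linear mixed models, whose likelihood is explicit, see Jiang et al. (2016) and Dicker and Erdogdu (2017). For generalized linear mixed models, Jiang et al. (2022) treat independent groups. Jiang (2013, 2025) treats two-way crossed layouts, where each random effect is informed by a growing number of observations. For binary traits with dense effects, moment estimators were studied by Golan et al. (2014), Bonnet (2018) and Chen, Liu and Mukherjee (2024). Barbier et al. (2019) found the first-order limit of the log marginal likelihood at the true parameter, for designs with independent entries. We know of no earlier limit distribution for the maximum likelihood estimator or the likelihood ratio in (2) in this regime, even when all the functions are constant.

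We prove that classical likelihood theory holds for (2). The genotypes need only satisfy a sub-Gaussian tail bound and the condition on the effective number of markers. No limiting spectrum or form of linkage disequilibrium is assumed. The main step shows that the predictive probability for one subject has essentially bounded derivatives in the parameters, although it depends on the other subjects through an $M$-dimensional posterior.

To prove this, we run Langevin diffusions for all the relevant posteriors with one Brownian motion. This coupling and its linearization come from statistical mechanics (Helffer and Sjöstrand, 1994; Funaki and Spohn, 1997). We combine them with the leave-one-out method of El Karoui (2018). Fan et al. (2025) use related dynamical arguments for linear regression. Decomposing a likelihood into predictive terms is standard for hidden Markov models (Bickel et al., 1998).

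Section 2 gives the likelihood expansion and the properties of the estimators. Section 3 treats tests, and Section 4 discusses limitations. The conditions and all proofs are in Appendix A.

## 2. Estimation method

Let $(V_i,W_i)$, $1\le i\le n$, be independent and identically distributed, and independent of $b$. For any pair of functions $f=(a,s)$, the log-likelihood is

$$L_n(f)=\log\int\prod_{i=1}^n\exp\psi\{Y_i,\,a(V_i)+s(V_i)W_i^\top b\}\;dN(0,\mathrm{Id}_M)(b),$$

where $\psi(y,\eta)=y\log\mu(\eta)+(1-y)\log\{1-\mu(\eta)\}$. Fix $\Lambda>1$ and put $\mathcal B=[-\Lambda,\Lambda]\times[1/\Lambda,\Lambda]$. Throughout, $c$, $C$ and $\delta$ are positive constants that do not depend on $n$.

The first result does not use the single-index structure. Let $f^0$ be the true pair. Let $\Phi(v)$ be a nonrandom $2\times N$ matrix with columns $\Phi_j(v)$ such that

$$c|t|^2\le E|\Phi(V)t|^2\le C|t|^2,\qquad \sup_v\sum_{j=1}^N|\Phi_j(v)|\le C\sqrt N,\qquad N\le Cn^{1/4-\delta}. \tag{3}$$

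For $t\in\mathbb R^N$ put $h_t=\Phi t/\sqrt n$, and define

$$S_n=\nabla_tL_n(f^0+h_t)\big|_{t=0},\qquad I_n=E(S_nS_n^\top),\qquad Q(t)=t^\top S_n-\tfrac12t^\top I_nt.$$

**Theorem 1.** *Assume (3) and Conditions (C1)–(C2) in Appendix A. Let $f^0$ take values in $\mathcal B$, at distance at least $c$ from its boundary. Then:*

*(i) (information) for large $n$, the eigenvalues of $I_n$ are bounded away from zero and infinity;*

*(ii) (quadratic expansion) with $R_n=\sqrt N\log n$,*
$$\sup_{|t|\le R_n}|L_n(f^0+h_t)-L_n(f^0)-Q(t)|=o_p(1);$$

*(iii) (normality of the score) for any $k=k_n$ and any nonrandom $k\times N$ matrices $A_n$ with $A_nI_nA_n^\top=\mathrm{Id}_k$,*
$$\sup_{\nu\in\mathbb R^k,\,z\ge0}\big|P(|A_nS_n+\nu|\le z)-P(|G+\nu|\le z)\big|\to0,\qquad G\sim N(0,\mathrm{Id}_k).$$

We now turn to model (2). Divide the range $[u_0,u_1]$ of the true index into $J$ equal intervals. Let $B_j$ be the corresponding B-splines of a fixed order, with the two end pieces continued as polynomials. Write $m_\ell=\sqrt J\sum_j\gamma_{\ell j}B_j$ for $0\le\ell\le p$, and $\beta_1=(1-|\beta_{-1}|^2)^{1/2}$. The parameter $\theta=(\beta_{-1},\alpha,\gamma)$ has dimension $N\asymp J$ and determines a pair $f_\theta$. We write $L_n(\theta)=L_n(f_\theta)$ and maximize over the compact set

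$$\Theta=\{\theta:\ |\theta|\le\Lambda,\ \beta_1\ge1/\Lambda,\ f_\theta\in\mathcal B\text{ on the support of }V\}.$$

Let $\theta^0$ consist of the true $\beta_{-1}$ and $\alpha$ and the coefficients of the spline quasi-interpolants of the true $m_\ell$. From now on $\Phi=\partial f_\theta/\partial\theta^\top$ at $\theta^0$, and $S_n$ and $I_n$ are computed under $f^0=f_{\theta^0}$.

To cover submodels, let $\mathcal H\subset\mathbb R^N$ be a nonrandom affine subspace. Let the columns of $\Gamma$ be a basis of its directions, and put $\Omega=\Gamma(\Gamma^\top I_n\Gamma)^{-1}\Gamma^\top$. For the full model, $\Omega=I_n^{-1}$.

**Theorem 2.** *Assume Conditions (C1)–(C4) in Appendix A, which require smoothness $r>2$ and $n^{1/(2r)}\ll J\le n^{1/4-\delta}$. Let $\theta^0\in\mathcal H$, and let $\hat\theta$ be any global maximizer of $L_n$ on $\Theta\cap\mathcal H$. Let $c_n$ be nonrandom vectors with $\sigma_n^2=c_n^\top\Omega c_n>0$. Then:*

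*(i) (linear representation) $|\sqrt n(\hat\theta-\theta^0)-\Omega S_n|=o_p(1)$;*

*(ii) (asymptotic normality) $\sqrt n\,c_n^\top(\hat\theta-\theta^0)/\sigma_n\to N(0,1)$ in distribution;*

*(iii) (efficiency) for any estimators $\tilde e_n$, and any bounded, continuous, even loss $w$ that is nondecreasing on $[0,\infty)$,*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal H,\ |\theta-\theta^0|\le R/\sqrt n}E_\theta\,w\{\sqrt n(\tilde e_n-c_n^\top\theta)/\sigma_n\}\ge Ew(G),\qquad G\sim N(0,1).$$

**Remark.** Since $\|\Omega\|\le C$, the estimators of $\beta$ and $\alpha$ converge at rate $n^{-1/2}$. Every $\hat m_\ell$ has $L_2$ error $O_p(\sqrt{J/n})$. The spline bias is $o(n^{-1/2})$, so (ii) gives pointwise normality of $\hat m_\ell$ about the true function in the full model. This includes $m_0$, although the variable it multiplies is unobserved and cannot be estimated consistently.

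**Remark.** Take $d=p=1$, let $X$ be an artificial independent uniform variable, and let $\mathcal H$ make $m_0$ and $m_1$ constant. This gives the ordinary logistic or probit mixed model. Under (C2), with bounded nondegenerate covariates and a positive polygenic variance $\sigma^2$, the maximum likelihood estimators of the fixed effects and of $\sigma^2$ are root-$n$ consistent, asymptotically normal and efficient. For the probit link, so is the estimator of the liability heritability $\sigma^2/(1+\sigma^2)$.

## 3. Hypothesis tests

Let $\mathcal H_0\subset\mathcal H_1$ be nonrandom affine subspaces that meet $\Theta$. Their difference in dimension, $k\ge1$, may be fixed or may grow with $n$. The hypothesis that $m_\ell$ is constant has this form, both for a candidate gene ($\ell\ge2$) and for the polygenic background ($\ell=0$). So do hypotheses that fix components of $\beta_{-1}$ or $\alpha$. We use

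$$\mathrm{LR}_n=2\Big\{\max_{\Theta\cap\mathcal H_1}L_n-\max_{\Theta\cap\mathcal H_0}L_n\Big\},$$

and reject when $\mathrm{LR}_n$ exceeds $\chi^2_{k,1-\alpha_*}$, for a fixed level $\alpha_*\in(0,1)$. For $j=0,1$ put

$$D_j^2=n\min_{\theta\in\mathcal H_j}(\theta-\theta^0)^\top I_n(\theta-\theta^0).$$

**Theorem 3.** *Assume Conditions (C1)–(C4) in Appendix A.*

*(i) (null distribution and local power) If $D_0^2=O(k)$, then*
$$\sup_z\big|P(\mathrm{LR}_n\le z)-P\{\chi_k^2(D_0^2-D_1^2)\le z\}\big|\to0.$$
*In particular, the rejection probability tends to $\alpha_*$ when $\theta^0\in\mathcal H_0$.*

*(ii) (consistency) If $D_1^2=O(\sqrt k)$ and $D_0^2/\sqrt k\to\infty$, the power tends to one.*

*(iii) (optimality) Let $\theta^0\in\mathcal H_0$ and $0<\lambda_n=O(\sqrt k)$. Consider the alternatives $\theta^0+t/\sqrt n$, where $t$ is uniform on the sphere $t^\top I_nt=\lambda_n$ in the directions of $\mathcal H_1$ that are $I_n$-orthogonal to $\mathcal H_0$. The average power of the test is*
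$$P\{\chi^2_k(\lambda_n)>\chi^2_{k,1-\alpha_*}\}+o(1).$$
*No test of asymptotic level $\alpha_*$ at $\theta^0$ exceeds this average power by more than $o(1)$.*

**Remark.** Part (i) is a Wilks phenomenon in the sense of Fan et al. (2001). The critical value does not depend on the linkage disequilibrium, the heritability or the other functions. Inverting the test with $k=1$ gives confidence intervals without an estimate of $I_n$.

**Remark.** To test that $m_\ell$ is constant, let $\mathcal H_1$ restrict $m_\ell$ to splines on $J_1\asymp n^{2/(4r+1)}$ intervals, with $J_1$ dividing $J$. Then $k\asymp J_1$ and $D_1^2=O(nJ_1^{-2r})=O(\sqrt k)$. By (ii), the test detects any $r$-smooth interaction whose $L_2$ distance from the constants is of larger order than $n^{-2r/(4r+1)}$. This is the minimax testing rate for a single regression function without random effects (Ingster, 1993). It is attained for polygenic interaction as well.

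## 4. Discussion

The exact likelihood of the binary polygenic mixed model behaves like a likelihood for independent observations. This gives valid and locally optimal tests of nonlinear G×E interaction, for candidate genes and for the genetic background.

The theory has several limits. The marker effects are normal and the polygenic variance is positive. Subjects are sampled independently, and (C2) excludes strong population stratification. Pedigrees and case-control ascertainment are therefore not covered. The level of the tests is fixed, so genome-wide thresholds would need a further tail analysis. The results concern the exact likelihood and do not justify penalized quasi-likelihood. The integrand in $L_n$ is log-concave, so $L_n$ can be approximated in randomized polynomial time (Lovász and Vempala, 2006), but we have not analyzed its maximization or its finite-sample performance.

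## Appendix A. Conditions and proofs

The dimensions of $X$, $Z$ and $T$ are fixed. The number $M$, the law of $(V,W)$ and the true parameters may depend on $n$.

**(C1)** $\mu:\mathbb R\to(0,1)$ has $\mu'>0$. For $y=0,1$, the function $\psi(y,\cdot)$ is concave and three times continuously differentiable, with bounded second and third derivatives.

**(C2)** $|W|=1$, and $E[\exp\{cn(W^\top e)^2\}\mid V]\le2$ for every unit vector $e$. Also $nE(K_{12}^2\mid V_1,V_2)\ge c$.

**(C3)** $|V|\le C$, and the conditional second moment matrix of $(Z,T)$ given $X$ has eigenvalues at least $c$. The true index $U=X^\top\beta^0$ takes values in a fixed interval $[u_0,u_1]$, where its density lies between $c$ and $C$. If $d\ge2$, there are an $\ell\in\{0,\dots,p\}$ and a ball of radius $c$ on which $X$ has density at least $c$ and $|m_\ell'(x^\top\beta^0)|\ge c$.

**(C4)** Each true $m_\ell$ has Hölder norm of order $r>2$ at most $C$, and $m_0\ge c$. The spline order is at least $r$, $nJ^{-2r}\to0$, and $J\le n^{1/4-\delta}$. The constraints defining $\Theta$ hold at $\theta^0$ with margin $c$.

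The logit and probit links satisfy (C1). For an example of (C2), let the genome consist of order $n$ independent blocks, each with a bounded number of common variants in arbitrary linkage disequilibrium. Let $V$ depend on boundedly many blocks. The tail bound follows from Hoeffding's inequality. The lower bound holds because the squared correlation matrix of a block has trace at least one.

### A.1. Notation and elementary bounds

For a function $h$ of $v$, write $h_j=h(V_j)$, $|h|_n^2=\sum_{j\le n}|h_j|^2$ and $\|h\|^2=E|h(V)|^2$. We regard $L_n$ as a function of $(f_1,\dots,f_n)$, with gradient $\nabla L_n$ and Hessian $\nabla^2L_n$. These are evaluated at $f^0$ unless an argument is shown.

Write $A\prec a_n$ if, for every $\varepsilon>0$, each moment of $n^{-\varepsilon}|A|/a_n$ is bounded uniformly in $n$ and in any other indices of $A$. This relation is preserved by sums, products, averages, conditional expectations, and maxima over polynomially many terms. The symbol $\Xi$ denotes a variable with $\Xi\prec1$, which may change from line to line.

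By (C2),

$$x\text{ independent of }W_i\ \text{ and }\ |x|\prec a_n\quad\Longrightarrow\quad W_i^\top x\prec a_n/\sqrt n. \tag{A.1}$$

Let $\mathbf W$ be the matrix with rows $W_i^\top$. Then

$$P(\|\mathbf W\|>2+4z)\le10^ne^{-cnz^2}. \tag{A.2}$$

To see this, fix a unit $x\in\mathbb R^n$. Put $H_i=\sum_{j\le i}x_jW_j$ and $\zeta_i=W_i^\top H_{i-1}/|H_{i-1}|$, with $0/0=0$. Expanding $|H_i|^2$ shows that $H_*=\max_i|H_i|$ satisfies $H_*^2\le1+2H_*(\sum\zeta_i^2)^{1/2}$. Successive conditioning gives $E\exp(cn\sum\zeta_i^2)\le2^n$. A $1/2$-net with $5^n$ points yields (A.2). Thus $\|\mathbf W\|\prec1$, and the event $\mathcal E=\{\|\mathbf W\|\le C\}$ has probability tending to one for large $C$.

The Bernoulli divergence between linear predictors $\eta$ and $\eta'$ is at most $C(\eta-\eta')^2$, because $E\psi'=0$ and $\psi''$ is bounded. Revealing $b$ can only increase divergence, so

$$\mathrm{KL}(P_f,P_{f'})\le Cn\|f-f'\|^2. \tag{A.3}$$

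We often *average over signs*. The squared norm of a linear form on $\mathbb R^N$ is the average of its squares over $\epsilon\in\{-1,1\}^N$. The squared Frobenius norm of a bilinear form is the corresponding average over two sign vectors. By (3), $\|\Phi\epsilon\|_\infty\le C\sqrt N$. Bounds for nonrandom bounded directions therefore give bounds that are uniform over the span of $\Phi$. For example, Hoeffding's inequality shows that the empirical Gram matrix of $\Phi$ is within $\Xi N/\sqrt n$ of its mean. Hence $|h_t|_n\le\Xi|t|$ for all $t$.

### A.2. Coupling the posteriors

For $f=(a,s)$ put $\phi_j(f,u)=\psi(Y_j,a+su)$. For bounded $f$, all its derivatives of orders one to three are at most $C(1+|u|)^3$ in size. Moreover $-C\le\partial_u^2\phi_j\le0$ and $|\partial_u^3\phi_j|\le C$.

For $\mathcal A\subset\{1,\dots,n\}$, the log posterior of $b$ given the subjects in $\mathcal A$ has gradient

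$$F_{\mathcal A,f}(q)=-q+\sum_{j\in\mathcal A}W_j\,\partial_u\phi_j(f_j,W_j^\top q).$$

This map is Lipschitz, and $(q-q')^\top\{F(q)-F(q')\}\le-|q-q'|^2$.

Let $\mathsf B_\tau$, $\tau\in\mathbb R$, be a Brownian motion in $\mathbb R^M$ independent of the data, and let $E_*$ denote expectation over it. Solutions of

$$dq_\tau=F_{\mathcal A,f}(q_\tau)\,d\tau+\sqrt2\,d\mathsf B_\tau$$

contract at rate one. Sending the starting time to $-\infty$ therefore gives a stationary solution $q^{\mathcal A,f}$, whose marginal law given the data is the posterior. We use the same $\mathsf B$ for every $\mathcal A$ and $f$, so all processes below are jointly stationary.

Suppose two such processes solve the same equation, possibly with a common added forcing, except that one has an extra drift $R_\tau$. Their difference satisfies $d|e_\tau|/d\tau\le-|e_\tau|+|R_\tau|$, and hence

$$|e_\tau|\le\int_{-\infty}^\tau \exp(\tau'-\tau)\,|R_{\tau'}|\,d\tau'. \tag{A.4}$$

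By stationarity and Minkowski's inequality, such integrals preserve $\prec$. We usually omit the time index.

Fix $\mathcal A$. Write $q=q^{\mathcal A,f^0}$ and $u_j=W_j^\top q$. A posterior draw under the true model has the prior as its law given the design. Thus each $u_j$ is standard normal, and $\max_j|u_j|\prec1$. Put

$$d_j=-\partial_u^2\phi_j(f_j^0,u_j),\qquad g_j=\nabla_f\partial_u\phi_j(f^0_j,u_j),\qquad \mathsf H=\mathrm{Id}+\sum_{j\in\mathcal A}d_jW_jW_j^\top.$$

Let $\mathsf G(\tau,\tau')$ be the propagator of $\dot x=-\mathsf H_\tau x$. Since $\mathsf H\succeq\mathrm{Id}$, we have $\|\mathsf G(\tau,\tau')\|\le\exp(\tau'-\tau)$. The linear response to a perturbation $h$ of $f^0$ is

$$x_\tau[h]=\int_{-\infty}^\tau\mathsf G(\tau,\tau')\sum_{j\in\mathcal A}W_j\,g_{j,\tau'}^\top h_j\,d\tau'.$$

It satisfies $|x[h]|\le\Xi|h|_n$ for all $h$. For bounded $h$, this only gives $W_i^\top x[h]\prec\sqrt n$. The next lemma removes the factor $\sqrt n$.

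**Lemma 1.** *Uniformly in $\mathcal A$, $i$ and nonrandom $h$ with $\|h\|_\infty\le1$, we have $W_i^\top x[h]\prec1$.*

*Proof.* For $i\notin\mathcal A$ this is (A.1). Let $i\in\mathcal A$, and mark with a bar the objects built from $\bar{\mathcal A}=\mathcal A\setminus\{i\}$. They are independent of $W_i$.

The process $q$ solves the equation for $\bar q$ with the added forcing $W_i\zeta$, where $\zeta=\partial_u\phi_i(f_i^0,u_i)\prec1$. Put

$$z_\tau=\int_{-\infty}^\tau\bar{\mathsf G}(\tau,\tau')W_i\,\zeta_{\tau'}\,d\tau'.$$

For $j\in\bar{\mathcal A}$, the vector $\bar{\mathsf G}(\tau,\tau')^\top W_j$ is independent of $W_i$. So (A.1) gives $W_j^\top z\prec n^{-1/2}$.

The drift of $\bar q+z$ is $\bar F(\bar q)-\bar{\mathsf H}z+W_i\zeta$. By Taylor's formula, this equals $\bar F(\bar q+z)+W_i\zeta+R$, where

$$|R|\le C\|\mathbf W\|\Big\{\sum_{j\in\bar{\mathcal A}}(W_j^\top z)^4\Big\}^{1/2}\prec n^{-1/2}.$$

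By (A.4), $|q-\bar q-z|\prec n^{-1/2}$. Therefore

$$\max_{j\in\bar{\mathcal A}}\big(|u_j-\bar u_j|+|d_j-\bar d_j|+|g_j-\bar g_j|\big)\prec n^{-1/2}.$$

The difference $e=x[h]-\bar x[h]$ solves

$$\dot e=-\mathsf He+\sum_{j\in\bar{\mathcal A}}W_j\big\{(g_j-\bar g_j)^\top h_j-(d_j-\bar d_j)W_j^\top\bar x[h]\big\}+W_i\big(g_i^\top h_i-d_iW_i^\top\bar x[h]\big).$$

The sum has norm at most $\Xi n^{-1/2}(|h|_n+|\bar x[h]|)\prec1$. The last term is $\prec1$ because $W_i^\top\bar x[h]\prec1$ by (A.1). Hence $|e|\prec1$, and $|W_i^\top x[h]|\le|W_i^\top\bar x[h]|+|e|\prec1$. ∎

**Lemma 2.** *Let $\mathcal G$ be a family of functions bounded by one. Suppose that, for some $\omega\le1$,*
$$\sup_{h\in\mathcal G}\max_j\big(|h_j|+|W_j^\top x[h]|\big)\prec\omega.$$
*For $h\in\mathcal G$, $|\lambda|\le1$ and $\|\rho\|_\infty\le1$, put $f=f^0+\lambda h+\rho$ and $\Delta=\lambda^2\omega|h|_n+|\rho|_n$. There is one $\Xi$ such that, for all these choices,*

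$$|q^{\mathcal A,f}-q-\lambda x[h]|\le\Xi\Delta. \tag{A.5}$$

*If $\mathcal A=\{1,\dots,n\}$ and $\lambda=1$, then also*

$$\big|L_n(f)-L_n(f^0)-(h+\rho)^\top\nabla L_n-\tfrac12h^\top\nabla^2L_nh\big|\le\Xi(|h|_n+|\rho|_n)\Delta(1+\Delta)^3. \tag{A.6}$$

*Proof.* Write $w_j=W_j^\top x[h]$. The drift of $q+\lambda x[h]$ differs from $F_{\mathcal A,f}(q+\lambda x[h])$ by $\sum_{j\in\mathcal A}W_jR_j$. By Taylor's formula,

$$|R_j|\le C(1+|u_j|+|w_j|)^3\{\lambda^2(|h_j|+|w_j|)^2+|\rho_j|\}.$$

Since $(\sum w_j^2)^{1/2}\le\Xi|h|_n$, we get $(\sum R_j^2)^{1/2}\le\Xi\Delta$. Now (A.4) gives (A.5).

Let $e$ be the difference in (A.5). The $j$th block of $\nabla L_n(f)$ is a posterior mean, namely $E_*\nabla_f\phi_j(f_j,u_j+\lambda w_j+W_j^\top e)$. The integrand equals

$$\nabla_f\phi_j(f_j^0,u_j)+\lambda\{\nabla_f^2\phi_j(f_j^0,u_j)h_j+g_jw_j\},$$

up to an error of at most

$$C(1+|u_j|+|w_j|+|e|)^3\{\lambda^2(|h_j|+|w_j|)^2+|\rho_j|+|W_j^\top e|\}.$$

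The vector of these errors has norm at most $\Xi\Delta(1+\Delta)^3$. Taking $\rho=0$ and $\lambda\to0$ identifies the $E_*$-mean of the coefficient of $\lambda$ as $\nabla^2L_nh$. Thus

$$|\nabla^2L_nh|\le\Xi|h|_n,\qquad |\nabla L_n(f)-\nabla L_n-\lambda\nabla^2L_nh|\le\Xi\Delta(1+\Delta)^3.$$

Integrating along $f^0+\lambda(h+\rho)$, $0\le\lambda\le1$, gives (A.6). ∎

### A.3. Predictive probabilities and the observed information

Write $O_i=(V_i,W_i,Y_i)$. For $i\notin\mathcal A$, let $p_\lambda(y)$ be the probability of $Y_i=y$ given $O_{\mathcal A}$, $V_i$ and $W_i$, computed under $f^0+\lambda h$. Dots denote derivatives at $\lambda=0$.

**Lemma 3.** *Uniformly in $\mathcal A$, $i\notin\mathcal A$ and nonrandom $h$ with $\|h\|_\infty\le1$,*
$$\dot p(Y_i)/p_0(Y_i)\prec1,\qquad \ddot p(Y_i)/p_0(Y_i)\prec1.$$
*Both ratios have mean zero given $O_{\mathcal A}$, $V_i$ and $W_i$.*

*Proof.* The last claim follows from $\sum_yp_\lambda(y)=1$.

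Put $\pi_y=\exp\psi(y,\cdot)$ and $f^0+\lambda h=(a^\lambda,s^\lambda)$. Then $p_\lambda(y)=E_*\pi_y\{\eta(\lambda)\}$, where $\eta(\lambda)=a_i^\lambda+s_i^\lambda W_i^\top q^{\mathcal A,f^0+\lambda h}$.

By Lemma 1, we may apply Lemma 2 with $\mathcal G=\{h\}$ and $\omega=1$. The remainder in (A.5) has norm at most $\Xi\lambda^2\sqrt n$ and is independent of $W_i$. By (A.1),

$$\eta(\lambda)=\eta_0+\lambda\eta_1+\lambda^2\eta_2(\lambda),\qquad \eta_0,\ \eta_1,\ \eta_2(\lambda)\prec1,$$

with moment bounds uniform in $|\lambda|\le1$. Also $\sup_\lambda|\eta_2(\lambda)|\le\Xi\sqrt n$, which justifies Taylor expansion under $E_*$ for fixed data. Hence

$$\ddot p(y)=\lim_{\lambda\to0}E_*\big[\pi_y''(\eta_0)\eta_1^2+\pi_y'(\eta_0)\{\eta_2(\lambda)+\eta_2(-\lambda)\}\big].$$

The integrand is at most $\pi_y(\eta_0)\zeta_\lambda$ in absolute value, where

$$\zeta_\lambda=C(1+|\eta_0|)^2\{\eta_1^2+|\eta_2(\lambda)|+|\eta_2(-\lambda)|\}\prec1.$$

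For $k\ge1$, Jensen's inequality gives

$$\sum_yp_0(y)\Big[\frac{E_*\{\pi_y(\eta_0)\zeta_\lambda\}}{p_0(y)}\Big]^k\le\sum_yE_*\{\pi_y(\eta_0)\zeta_\lambda^k\}=E_*\zeta_\lambda^k.$$

Since $p_0$ is the true conditional law of $Y_i$, Fatou's lemma yields $E|\ddot p(Y_i)/p_0(Y_i)|^k\le\liminf_{\lambda\to0}E\zeta_\lambda^k$. The same argument applies to $\dot p(y)=E_*\{\pi_y'(\eta_0)\eta_1\}$. ∎

Write $L_n$ as the sum of its successive log predictive probabilities. Lemma 3 and Burkholder's inequality give

$$h^\top\nabla L_n\prec\sqrt n\,\|h\|_\infty\qquad\text{for nonrandom }h. \tag{A.7}$$

Let $\hat I_n=-\nabla_t^2L_n(f^0+h_t)|_{t=0}$. Polarizing Lemma 3 and averaging over signs, we obtain

$$S_n=\sum_i\xi_i,\qquad \hat I_n=\sum_i(\xi_i\xi_i^\top-\chi_i),\qquad |\xi_i|\prec\sqrt{N/n},\qquad \|\chi_i\|_F\prec N/n. \tag{A.8}$$

Here $\xi_i$ and $\chi_i$ are martingale differences for $\mathcal F_i=\sigma(O_1,\dots,O_i)$. In particular, $E\hat I_n=I_n$. Put $\tilde I_n=\sum_iE(\xi_i\xi_i^\top\mid\mathcal F_{i-1})$.

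**Lemma 4.** *For every $\varepsilon>0$, $\ \|\hat I_n-I_n\|_F+\|\tilde I_n-I_n\|_F=O_p(Nn^{\varepsilon-1/2})$.*

*Proof.* Let $H$ be a bounded function of the data, and let $H_{-i}$ not depend on $O_i$. For a unit vector $e$,

$$e^\top\nabla_bE(H\mid b)=\operatorname{Cov}\Big\{H,\ \sum_is_i\psi'(Y_i,a_i+s_iW_i^\top b)W_i^\top e\ \Big|\ b\Big\}. \tag{A.9}$$

By the identity $E\psi'^2=-E\psi''$ and (C2), the sum has conditional variance at most $CnE(W^\top e)^2\le C$. Thus $|\nabla_bE(H\mid b)|^2\le C\operatorname{Var}(H\mid b)$.

Given $b$, the $O_i$ are independent. The Gaussian Poincaré and Efron–Stein inequalities (Boucheron et al., 2013) therefore give

$$\operatorname{Var}H\le CE\operatorname{Var}(H\mid b)\le C\sum_iE(H-H_{-i})^2.$$

Take $H=\epsilon^\top\hat I_n\epsilon'$ for sign vectors $\epsilon$ and $\epsilon'$. It is bounded for each $n$. Let $H_{-i}$ be the same quantity for the likelihood without subject $i$. Then $H-H_{-i}$ is, up to sign, a second derivative of a log predictive probability. So $H-H_{-i}\prec N/n$ by Lemma 3. Averaging over signs gives $E\|\hat I_n-I_n\|_F^2=O(N^2n^{2\varepsilon-1})$.

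Finally, by (A.8), $\hat I_n-\tilde I_n$ is a sum of $n$ martingale differences, each of Frobenius norm $\prec N/n$. ∎

### A.4. Separation of distributions

**Lemma 5.** *For every nonrandom $f$ with values in $\mathcal B$,*
$$E\big[1_{\mathcal E}\exp\{(L_n(f)-L_n(f^0))/2\}\big]\le C\exp(-cn\|f-f^0\|^2).$$

*Proof.* Condition on a design in $\mathcal E$, and let $Y=(Y_1,\dots,Y_n)$. Let $H$ be convex and 1-Lipschitz. Given $b$, $H(Y)$ is sub-Gaussian about its mean with an absolute constant, by Talagrand's inequality. Identity (A.9), now used conditionally on the design, shows that $b\mapsto E\{H(Y)\mid b\}$ is $C\|\mathbf W\|$-Lipschitz. Gaussian concentration then gives

$$P\{|H(Y)-EH(Y)|>z\}\le2e^{-cz^2}$$

under both $f$ and $f^0$. Adamczak (2015) proved that this convex concentration property implies, for $\tilde Y=Y-EY$ and every matrix $\mathsf M$,

$$P\big\{|\tilde Y^\top\mathsf M\tilde Y-E\tilde Y^\top\mathsf M\tilde Y|>z\big\}\le2\exp\big\{-c\min(z^2/\|\mathsf M\|_F^2,\ z/\|\mathsf M\|)\big\}.$$

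Let $(\pi,\Sigma)$ and $(\pi^0,\Sigma^0)$ be the mean and covariance of $Y$ under $f$ and $f^0$. Both covariances have bounded operator norm. Put $\mathsf M=\Sigma-\Sigma^0$, $\Delta_1=|\pi-\pi^0|$ and $\Delta_2=\|\mathsf M\|_F$.

The statistic $(\pi-\pi^0)^\top Y$ gives a test between the two laws with errors at most $2e^{-c\Delta_1^2}$. If $\Delta_2^2$ exceeds a large multiple of $\Delta_1^2$, use $(Y-\pi^0)^\top\mathsf M(Y-\pi^0)$ instead. Its two means differ by at least $\Delta_2^2-C\Delta_1^2\ge\Delta_2^2/2$. Under either law it is a quadratic form in $\tilde Y$, plus a linear form with coefficient norm at most $C\Delta_1$, plus a constant. So it lies within $\Delta_2^2/5$ of its mean, except with probability $4e^{-c\Delta_2^2}$.

In both cases we have a test with errors at most $4\exp\{-c(\Delta_1^2+\Delta_2^2)\}$. By the Cauchy–Schwarz inequality, the conditional Hellinger affinity obeys a bound of the same form.

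It remains to bound $\Delta_1^2+\Delta_2^2$ from below. With $G$ standard normal, $\pi_i=E\mu(a_i+s_iG)$. Put

$$\kappa_i=E\{G\mu(a_i+s_iG)\}=s_iE\mu'(a_i+s_iG)\in[c,C].$$

The map $(a,s)\mapsto(\pi,\kappa)$ has Jacobian $E\{\mu'(a+sG)(1,G)^\top(1,G)\}$, which is uniformly positive definite on the convex set $\mathcal B$. Hence

$$|\pi_i-\pi_i^0|+|\kappa_i-\kappa_i^0|\ge c|f_i-f_i^0|.$$

The Hermite expansion gives $|\Sigma_{ij}-\kappa_i\kappa_jK_{ij}|\le K_{ij}^2/4$ for $i\ne j$. Define the bounded kernel

$$\omega_{ij}=(\pi_i-\pi_i^0)^2+(\pi_j-\pi_j^0)^2+nK_{ij}^21\{nK_{ij}^2\le C_1\}(\kappa_i\kappa_j-\kappa_i^0\kappa_j^0)^2.$$

Then $\Delta_1^2+\Delta_2^2\ge(2n)^{-1}\sum_{i\ne j}\omega_{ij}-C_1^2$.

By (C2), $E(n^2K_{12}^4\mid V_1,V_2)\le C$. So for large $C_1$ the truncated weight in $\omega_{12}$ has conditional mean bounded away from zero. Put $x_i=\log(\kappa_i/\kappa_i^0)$. Then $|\kappa_1\kappa_2-\kappa_1^0\kappa_2^0|\ge c|x_1+x_2|$ and $E(x_1+x_2)^2\ge2Ex_1^2$. Therefore $E\omega_{12}\ge c\|f-f^0\|^2$.

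A U-statistic is an average of means over $\lfloor n/2\rfloor$ disjoint pairs (Hoeffding, 1963). By Jensen's inequality and $0\le\omega_{12}\le C$,

$$E\exp\Big(-\frac cn\sum_{i\ne j}\omega_{ij}\Big)\le\big(Ee^{-c\omega_{12}}\big)^{\lfloor n/2\rfloor}\le\exp(-c'nE\omega_{12}).\qquad∎$$

### A.5. Proof of Theorem 1

*Part (ii).* By Lemma 1 and averaging over signs, the family $\{h_t:|t|\le R_n\}$ satisfies the hypothesis of Lemma 2 with $\omega=N/\sqrt n$. Also $|h_t|_n\le\Xi\sqrt N$. With $\rho=0$, (A.6) gives

$$\big|L_n(f^0+h_t)-L_n(f^0)-t^\top S_n+\tfrac12t^\top\hat I_nt\big|\le\Xi N^2/\sqrt n.$$

By Lemma 4, replacing $\hat I_n$ with $I_n$ costs $O_p(R_n^2Nn^{\varepsilon-1/2})$. Both errors are $o_p(1)$ by (3).

*Part (i).* The variable $t^\top S_n$ is the conditional mean, given the data, of the score obtained when $b$ is also observed. That score has variance at most $Cn\|h_t\|^2\le C|t|^2$. This gives the upper bound.

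For the lower bound, suppose that $|t|=R$ and $t^\top I_nt\le1$, where $R$ is a constant. By (ii) and Chebyshev's inequality, for large $n$ the event $\mathcal E\cap\{L_n(f^0+h_t)-L_n(f^0)\ge-3\}$ has probability at least $1/2$. Lemma 5 then gives $e^{-3/2}/2\le Ce^{-cR^2}$, which is false for large $R$. For such an $R$, $I_n\succeq R^{-2}\mathrm{Id}$.

*Part (iii).* By (i), $\|A_n\|\le C$. Let $\zeta_i=A_n\xi_i$ and $C_i=\sum_{j\le i}E(\zeta_j\zeta_j^\top\mid\mathcal F_{j-1})$, and put $\varepsilon_n=n^{-1/4}$. By Lemma 4, $\|C_n-\mathrm{Id}\|\le\varepsilon_n$ with probability tending to one.

Let $\tilde\zeta_i=\zeta_i1\{C_i\preceq(1+\varepsilon_n)\mathrm{Id}\}$, with cumulative conditional covariances $\tilde C_i$. For an independent $G\sim N(0,\mathrm{Id}_k)$, define

$$H_i=\sum_{j\le i}\tilde\zeta_j+\{(1+\varepsilon_n)\mathrm{Id}-\tilde C_i\}^{1/2}G.$$

Since $k\varepsilon_n\to0$, both $|H_n-A_nS_n|$ and $|H_0-G|$ are $o_p(1)$.

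Given $\mathcal F_{i-1}$, the law of $H_{i-1}$ is that of $H_i$ with $\tilde\zeta_i$ replaced by a normal vector of the same covariance. Lindeberg's replacement argument and (A.8) give

$$|E\varphi(H_n)-E\varphi(H_0)|\le C\|\nabla^3\varphi\|_\infty\sum_iE|\zeta_i|^3=\|\nabla^3\varphi\|_\infty\,O(N^{3/2}n^{\varepsilon-1/2}).$$

The indicator of a ball of radius at least $\kappa$ can be smoothed radially over a shell of width $\kappa$, with $\|\nabla^3\varphi\|_\infty\le C\kappa^{-3}$ in every dimension. Moreover,

$$P(z\le|G+\nu|\le z+\kappa)\le C\kappa \tag{A.10}$$

with an absolute constant $C$ (see Bentkus, 2003). Let $n\to\infty$ and then $\kappa\to0$. ∎

### A.6. The spline model

The quasi-interpolant reproduces constants. It approximates the $j$th derivative of $m_\ell$ uniformly to order $J^{j-r}$ for $j\le2$ (Schumaker, 2007, Chapter 6). By (A.3) and (C4), the true law and the law under $\theta^0$ merge in total variation. We may therefore assume that the data follow $f^0=f_{\theta^0}$.

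Write $m_\ell^0$ for the splines at $\theta^0$. Let $\Delta\theta$, $\Delta\beta$, $\Delta\alpha$ and $\Delta\gamma$ be the deviations of $\theta$, $\beta_{-1}$, $\alpha$ and $\gamma$ from their values at $\theta^0$. Put $t=\sqrt n\,\Delta\theta$ and $t_\beta=\sqrt n\,\Delta\beta$.

For $|\Delta\beta|\le1/J$, Taylor's formula gives

$$f_\theta=f^0+h_t+\rho_\theta,\qquad \rho_\theta=\rho^{(0)}_\beta+\Psi_\beta\Delta\gamma,\qquad \|\rho_\beta^{(0)}\|_\infty\le C|\Delta\beta|^2.$$

The nonzero entries of $\Psi_\beta$ are $\sqrt J\{B_j(X^\top\beta)-B_j(U)\}$, multiplied by $Z_\ell$ or by one. Each is at most $CJ^{3/2}|\Delta\beta|$ in size. Each vanishes unless $U$ lies in a window of length $C/J$ around the $j$th knot. These windows have bounded overlap and probability $O(1/J)$, and each contains at most $\Xi n/J$ observations. Hence

$$\|\rho_\theta\|\le CJ|\Delta\beta||\Delta\theta|,\qquad |\rho_\theta|_n\le\Xi\sqrt n\,J|\Delta\beta||\Delta\theta|. \tag{A.11}$$

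**Lemma 6.** *If $\theta\in\Theta$ and $\|f_\theta-f^0\|\le c_1/J$ for a small constant $c_1$, then $|\Delta\theta|\le C\|f_\theta-f^0\|$. Moreover, $\Phi$ satisfies (3).*

*Proof.* Let $\varepsilon=\|f_\theta-f^0\|$ and $H_\ell(x)=m_\ell(x^\top\beta)-m_\ell^0(x^\top\beta^0)$. Conditioning on $X$ and using (C3) gives $|\Delta\alpha|+\sum_\ell\|H_\ell\|\le C\varepsilon$.

If $d\ge2$, choose a unit vector $e\perp\beta$ with $e^\top\beta^0\ge c|\Delta\beta|$. This is possible because both first coordinates are at least $1/\Lambda$. Take $\ell$ and the ball from (C3), and call its radius $2\varrho$. On the concentric ball of radius $\varrho$,

$$|H_\ell(x+\varrho e)-H_\ell(x)|\ge c|\Delta\beta|.$$

Integrating gives $|\Delta\beta|\le C\varepsilon$.

The stability of the B-spline basis and the bounds on $\Psi_\beta$ now give

$$c|\Delta\gamma|\le\sum_\ell\|m_\ell(U)-m_\ell^0(U)\|\le C\varepsilon+CJ|\Delta\beta||\Delta\gamma|.$$

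For small $c_1$, the last term is absorbed on the left. This proves the first claim. Letting $\theta\to\theta^0$ gives the lower bound in (3). The other bounds follow from the local support of the $B_j$. ∎

**Lemma 7.** *(a) Uniformly over $|t|\le R_n$,*
$$|L_n(\theta)-L_n(\theta^0)-Q(t)|\le o_p(1)(1+|t_\beta|).$$
*(b) With probability tending to one, every $\theta\in\Theta$ with $L_n(\theta)-L_n(\theta^0)\ge-N\log n$ satisfies $|t|\le R_n$.*

*Proof.* (a) By (A.11), $|\rho_\theta|_n\le\Xi N^{3/2}n^{-1/2}|t_\beta|\le\Xi$. Thus the right side of (A.6), with $\rho=\rho_\theta$, is at most $\Xi N^2n^{-1/2}(1+|t_\beta|)$. We replace $\hat I_n$ by $I_n$ as before. It remains to bound $\rho_\theta^\top\nabla L_n$.

For fixed $\beta$, (A.7) and averaging over signs give

$$|\Psi_\beta^\top\nabla L_n|\prec\sqrt n\,J^{3/2}|\Delta\beta|,\qquad \rho_\beta^{(0)\top}\nabla L_n\prec\sqrt n\,|\Delta\beta|^2.$$

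These bounds hold simultaneously on a grid of mesh $n^{-2}$ in $\beta$, which has polynomial size. Moving $\beta$ to the grid changes $\rho_\theta$ by at most $CJ^{3/2}n^{-2}$ in supremum norm. Each block of $\nabla L_n$ is $\prec1$. So, uniformly,

$$|\rho_\theta^\top\nabla L_n|\le\Xi N^2n^{-1/2}(1+|t_\beta|).$$

(b) We use a net argument as in Wong and Shen (1995). For $f$ with values in $\mathcal B$, Jensen's inequality gives $L_n(f)\ge-Cn$. The posterior mean of $\exp\{(W_j^\top b)^2/4\}$ is at most $\sqrt2e^{-L_n(f)}$. Hence the posterior mean of $(W_j^\top b)^2$ is at most $Cn$, and so is the norm of each block of $\nabla L_n(f)$. It follows that $L_n(\theta)$, like $f_\theta$, is $n^C$-Lipschitz on $\Theta$.

Choose a net of $\Theta$, with $\exp(CN\log n)$ points, that approximates $L_n(\theta)$ and $f_\theta$ to within $1/n$. Apply Markov's inequality and Lemma 5 at each net point. With probability tending to one, $L_n(\theta)-L_n(\theta^0)\ge-N\log n$ then implies $n\|f_\theta-f^0\|^2\le CN\log n$. Since $\sqrt{N\log n/n}=o(1/J)$, Lemma 6 gives $|t|^2\le CN\log n\le R_n^2$. ∎

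### A.7. Proofs of Theorems 2 and 3

Write $|t|_I^2=t^\top I_nt$. For an affine subspace $\mathcal H$, let $\bar t$ be the point of $\sqrt n(\mathcal H-\theta^0)$ with the least $I_n$-norm, and put $D=|\bar t|_I$. On this set, $Q$ is maximized at $t_{\mathcal H}=\bar t+\Omega S_n$, and

$$Q(t)=Q(t_{\mathcal H})-\tfrac12|t-t_{\mathcal H}|_I^2.$$

Since $\operatorname{Cov}(\Omega S_n)=\Omega$ is bounded, the $\beta$-block of $t_{\mathcal H}$ is $O_p(1+D)$. By Lemma 7(a), uniformly over $\theta\in\mathcal H$ with $|t|\le R_n$,

$$L_n(\theta)-L_n(\theta^0)\le Q(t_{\mathcal H})-\tfrac14|t-t_{\mathcal H}|_I^2+o_p(1+D). \tag{A.12}$$

Suppose that $D=O(\sqrt N)$. Then $|t_{\mathcal H}|\le R_n$ with probability tending to one. The ball $|t|\le R_n$ lies in $\Theta$ for large $n$, because $\|f_\theta-f^0\|_\infty\to0$ on it. By Lemma 7(a), the log-likelihood ratio at $t_{\mathcal H}$ is $Q(t_{\mathcal H})+o_p(1+D)=O_p(N)$. By Lemma 7(b), the global maximizer $\hat t$ lies in the ball. Then (A.12) gives

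$$\max_{\Theta\cap\mathcal H}L_n-L_n(\theta^0)=Q(t_{\mathcal H})+o_p(1+D),\qquad |\hat t-t_{\mathcal H}|^2=o_p(1+D). \tag{A.13}$$

**Proof of Theorem 2.** Here $D=0$, so (A.13) gives (i). The error in (i) lies in the direction space of $\mathcal H$, and the projection of $c_n$ on that space has norm $O(\sigma_n)$. Part (ii) now follows from Theorem 1(iii) with $A_n=c_n^\top\Omega/\sigma_n$, since half-lines are limits of intervals.

For (iii), consider the family $t=x\Omega c_n/\sigma_n$, $x\in\mathbb R$. By Lemma 7(a), its log-likelihood ratio is $xA_nS_n-x^2/2+o_p(1)$. So it is locally asymptotically normal with unit information. Along it, $\sqrt n\,c_n^\top\Delta\theta/\sigma_n=x$. The Hájek–Le Cam local minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives the claim. ∎

**Proof of Theorem 3.** Let the columns of $A_n^\top$ be an $I_n$-orthonormal basis of the directions of $\mathcal H_1$ orthogonal to $\mathcal H_0$. By Pythagoras' theorem,

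$$2\{Q(t_{\mathcal H_1})-Q(t_{\mathcal H_0})\}=|A_nS_n+\nu|^2,$$

where $\nu$ is nonrandom and $|\nu|^2=D_0^2-D_1^2$.

(i) By (A.13), $\mathrm{LR}_n=|A_nS_n+\nu|^2+o_p(\sqrt k)$. Apply Theorem 1(iii). The error term is negligible because, by Anderson's inequality and (A.10),

$$P\big\{\big||G+\nu|^2-z\big|\le\varepsilon\sqrt k\big\}\le P(|G|^2\le\varepsilon k)+C\sqrt\varepsilon\le C'\sqrt\varepsilon$$

uniformly in $k$, $\nu$ and $z$.

(ii) Apply (A.13) to $\mathcal H_1$, and apply (A.12) and Lemma 7(b) to $\mathcal H_0$. With probability tending to one,

$$\mathrm{LR}_n\ge\min\big\{|A_nS_n+\nu|^2-o_p(D_0),\ \ 2N\log n-O_p(N)\big\}.$$

Here $|\nu|^2\sim D_0^2\gg\sqrt k$. By Theorem 1(iii), $|A_nS_n+\nu|^2=k+|\nu|^2+O_p(\sqrt k+|\nu|)$. The critical value is $k+O(\sqrt k)$, so the power tends to one.

(iii) Write $t=\sqrt{\lambda_n}A_n^\top e$, with $e$ uniform on the unit sphere of $\mathbb R^k$. By (A.3) and (A.11), the laws under $f_\theta$ and $f^0+h_t$ have divergence at most $CJ^2\lambda_n^2/n\to0$. We may therefore use the latter.

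By Theorem 1(ii), the likelihood ratio of their mixture is

$$\mathcal L_n=g(|A_nS_n|)e^{o_p(1)},\qquad g(|x|)=E_e\exp(\sqrt{\lambda_n}\,e^\top x-\lambda_n/2).$$

The function $g$ is increasing and $Eg(|G|)=1$. With $e'$ an independent copy of $e$,

$$Eg(|G|)^2=E\exp(\lambda_ne^\top e')\le\exp\{\lambda_n^2/(2k)\}\le C.$$

Theorem 1(iii) now gives $\mathcal L_n-g(|A_nS_n|)=o_p(1)$, and $E\min(\mathcal L_n,R)\ge1-C/R-o(1)$ for each $R$. Since $E\mathcal L_n=1$, the sequence $\mathcal L_n$ is uniformly integrable.

Let $z^2=\chi^2_{k,1-\alpha_*}$ and $\varphi^*=1\{|A_nS_n|>z\}$. By the proof of (i), our test agrees with $\varphi^*$ with null probability tending to one. Its average power is therefore

$$E[g(|G|)1\{|G|>z\}]+o(1)=P\{\chi_k^2(\lambda_n)>z^2\}+o(1).$$

For any test $\varphi$, we have $(\varphi^*-\varphi)\{g(|A_nS_n|)-g(z)\}\ge0$. Also $g(z)\le1/\alpha_*$, because $\alpha_*g(z)\le Eg(|G|)$. Uniform integrability then gives

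$$E\{(\varphi^*-\varphi)\mathcal L_n\}\ge g(z)E(\varphi^*-\varphi)-o(1).$$

The right side is at least $-o(1)$ when $\varphi$ has asymptotic level $\alpha_*$. ∎

## References

Adamczak, R., 2015. A note on the Hanson–Wright inequality for random vectors with dependencies. Electron. Commun. Probab. 20, no. 72.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., Zdeborová, L., 2019. Optimal errors and phase transitions in high-dimensional generalized linear models. Proc. Natl. Acad. Sci. 116, 5451–5460.

Bentkus, V., 2003. On the dependence of the Berry–Esseen bound on dimension. J. Statist. Plann. Inference 113, 385–402.

Bickel, P.J., Ritov, Y., Rydén, T., 1998. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. Ann. Statist. 26, 1614–1635.

Bonnet, A., 2018. Heritability estimation in case-control studies. Electron. J. Stat. 12, 1662–1716.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

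Breslow, N.E., Clayton, D.G., 1993. Approximate inference in generalized linear mixed models. J. Amer. Statist. Assoc. 88, 9–25.

Chen, H., et al., 2016. Control for population structure and relatedness for binary traits in genetic association studies via logistic mixed models. Am. J. Hum. Genet. 98, 653–666.

Chen, X., Liu, L., Mukherjee, R., 2024. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Dicker, L.H., Erdogdu, M.A., 2017. Flexible results for quadratic forms with applications to variance components estimation. Ann. Statist. 45, 386–414.

El Karoui, N., 2018. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probab. Theory Related Fields 170, 95–175.

Fan, J., Zhang, C., Zhang, J., 2001. Generalized likelihood ratio statistics and Wilks phenomenon. Ann. Statist. 29, 153–193.

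Fan, Z., Ko, J., Loureiro, B., Lu, Y.M., Shen, Y., 2025. Dynamical mean-field analysis of adaptive Langevin diffusions: propagation-of-chaos and convergence of the linear response. arXiv preprint.

Funaki, T., Spohn, H., 1997. Motion by mean curvature from the Ginzburg–Landau ∇φ interface model. Comm. Math. Phys. 185, 1–36.

Golan, D., Lander, E.S., Rosset, S., 2014. Measuring missing heritability: inferring the contribution of common variants. Proc. Natl. Acad. Sci. 111, E5272–E5281.

Helffer, B., Sjöstrand, J., 1994. On the correlation for Kac-like models in the convex case. J. Stat. Phys. 74, 349–409.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

Ingster, Yu.I., 1993. Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. Math. Methods Statist. 2.

Jiang, J., 2013. The subset argument and consistency of MLE in GLMM: answer to an open problem and beyond. Ann. Statist. 41, 177–195.

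Jiang, J., 2025. Asymptotic distribution of maximum likelihood estimator in generalized linear mixed models with crossed random effects. Ann. Statist. 53.

Jiang, J., Li, C., Paul, D., Yang, C., Zhao, H., 2016. On high-dimensional misspecified mixed model analysis in genome-wide association study. Ann. Statist. 44, 2127–2160.

Jiang, J., Wand, M.P., Bhaskaran, A., 2022. Usable and precise asymptotics for generalized linear mixed model analysis and design. J. R. Stat. Soc. Ser. B 84, 55–82.

Lovász, L., Vempala, S., 2006. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. Proc. 47th IEEE FOCS, 57–68.

Ma, S., Xu, S., 2015. Semiparametric nonlinear regression for detecting gene and environment interactions. J. Statist. Plann. Inference, doi:10.1016/j.jspi.2014.08.005.

Schumaker, L.L., 2007. Spline Functions: Basic Theory, third ed. Cambridge University Press.

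Shun, Z., McCullagh, P., 1995. Laplace approximation of high dimensional integrals. J. R. Stat. Soc. Ser. B 57, 749–760.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

Wong, W.H., Shen, X., 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann. Statist. 23, 339–362.

Zhou, W., et al., 2018. Efficiently controlling for case-control imbalance and sample relatedness in large-scale genetic association studies. Nat. Genet. 50, 1335–1341.
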